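# Finite mixture regression: the exact rate of the Lasso-MLE procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso-MLE procedure for mixtures of regressions collects the sets of variables found by an $\ell_1$-penalized likelihood, refits each of them, and selects one model. Its oracle inequality compares the result with the best model of this random collection. We determine how good that best model is. With independent covariates, a bounded number of relevant variables and at most $k\ge2$ components, the worst-case Kullback-Leibler rate of the procedure is $(\log p/n)^{(2k-2)/(4k-5)}$. The lower bound holds for the union of the complete Lasso paths with $1,\dots,k$ components, so no regularization grid avoids it. This rate is polynomially faster than that of the Lasso without refitting. It is polynomially slower than $\log p/n$, which is recovered by adding one set of variables to the collection.

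## 1. Introduction

In sparse linear regression, the Lasso predicts at the rate $\log p/n$ per relevant variable under a restricted eigenvalue condition [2], and refitting on its support preserves this rate [1]. The classical examples with polynomially slower rates use badly conditioned designs [4, 20].

For mixtures of regressions, $\ell_1$-penalization was studied by Khalili and Chen [11] and by Städler, Bühlmann and van de Geer [18]. The latter obtain the fast rate up to logarithms, assuming in addition that the Fisher information is bounded below. This excludes components which approach each other. Without such assumptions, Meynet [15] obtains a rate $n^{-1/2}$ up to logarithms. Khalili, Liu, Nguyen and Ho [12] prove selection consistency in overspecified mixtures, for fixed $p$, concave penalties and a minimal signal strength.

The Lasso-MLE procedure was introduced by Meynet and Maugis-Rabusseau [16] and extended to regression by Devijver [5, 6]. It uses the Lasso only to propose sets of variables. Devijver [5] shows, without any eigenvalue condition on the design, that the selected model is almost as good as the best *proposed* model. This leaves a question which, to our knowledge, has not been asked: how good is the best proposed model?

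We answer it for independent covariates and a well-specified model. With at most $k\geq2$ components, the best proposed model and the final estimator both have the worst-case rate
$$\rho_n=\Big(\frac{\log p}{n}\Big)^{\frac{2k-2}{4k-5}}.$$
The exponent is $2/3$ for two components and $4/7$ for three. Without refitting it is $3/5$ and $5/9$, and for an exhaustive search it is $1$. Refitting therefore brings a polynomial gain, which supports the simulation in [5, Section 2.3]. But the restriction to the Lasso collection has a polynomial cost.

The comparison of mixtures through their moments is borrowed from Heinrich and Kahn [8], Wu and Yang [19] and Doss, Wu, Yang and Zhou [7]. Our contribution is the analysis of the supports of the penalized estimators, simultaneously for all regularization parameters and all numbers of components.

We fix some notation. Throughout, $n\to\infty$, $n^2\le p\le e^{\sqrt n}$ and $\lambda_n=\sqrt{\log p/n}$. "With high probability" means with probability tending to one, uniformly in the true parameter. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the numbers $k,a,B$ introduced below. For a set of variables $I$, the vector $\beta^{-I}$ is $\beta$ with its coordinates in $I$ set to zero, and $G^{-I}$ is the image of a measure $G$ under this map.

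Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 proves them. The technical lemmas are proved in the Appendix.

## 2. The Lasso-MLE procedure

### 2.1. Gaussian mixture regression model

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ is uniform on $[-1,1]^p$ and $Y$ is real. With $\varphi$ the standard Gaussian density, the candidate conditional densities are
$$s_G(y|x)=\int\varphi(y-\beta^tx)\,dG(\beta),\qquad G=\sum_r\pi_r\delta_{\beta^{(r)}}.$$
Fix $k\ge2$, $B>0$ and $0<a\le 1/(2k)$. For $k'\le k$, let $\mathcal G_{k'}$ be the set of such probability measures with at most $k'$ components, not necessarily distinct, satisfying
$$\pi_r\ge a,\qquad \|\beta^{(r)}\|_1\le B.$$
These are the boundedness conditions of [18], since $\|\beta\|_1=\sup_x|\beta^tx|$.

Let $J(G)$ be the set of variables with a nonzero coefficient in some component. The models are
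$$\mathcal S_{(k',J)}=\{G\in\mathcal G_{k'}:J(G)\subset J\}.$$
The true density is $s_{G_0}$, and the loss is $KL(G)=E\log(s_{G_0}/s_G)(Y|X)$. We denote by $\mathcal T_d$ the set of $G_0\in\mathcal G_k$ with $|J(G_0)|\le d$ whose components have $\ell_1$-norm at most $B/2$.

### 2.2. The three steps

Put
$$\gamma_n(G)=-\frac1n\sum_{i=1}^n\log s_G(Y_i|X_i),\qquad \Omega(G)=\sum_r\pi_r\|\beta^{(r)}\|_1 .$$
The penalty $\Omega$ is the one used in [6]. For $\lambda\geq0$, a *$(k',\lambda)$-Lasso solution* is any global minimizer of $\gamma_n+\lambda\Omega$ over $\mathcal G_{k'}$.

Let $K\subset\{1,\dots,k\}$ contain $k$. The first step computes Lasso solutions for $k'\in K$ and for $\lambda$ in grids which may depend on the data. We only require that $(k,A\lambda_n)$ be among the pairs used, where $A$ is a constant. The supports obtained form the collection $\mathcal J^L$. We write $\mathcal J^{\rm path}$ for the supports of all Lasso solutions with $k'\le k$ and $\lambda\ge0$.

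The second step computes the maximum likelihood estimator $\hat G_{(k',J)}$ in $\mathcal S_{(k',J)}$, for each $(k',J)\in K\times\mathcal J^L$.

The third step returns $\hat G=\hat G_{(\hat k,\hat J)}$, where $(\hat k,\hat J)$ minimizes
$$\gamma_n(\hat G_{(k',J)})+\kappa\,k'(|J|+1)\lambda_n^2 .$$
For $|J|\le n$, this penalty has the same order as the one in [5].

The quality of a collection $\mathcal J$ is measured by its oracle risk
$$\mathcal O(\mathcal J)=\min_{J\in\mathcal J}\Big\{\min_{G\in\mathcal S_{(k,J)}}KL(G)+(|J|+1)\lambda_n^2\Big\}.$$

### 2.3. Why can the Lasso lose a relevant variable?

This paragraph is only a guide to the proof. Suppose that a first group of variables separates $k-1$ clusters at a small scale $h$. A second group splits one of these clusters in two, at a scale $\delta$.

The Lasso can use its last component to fit this split, which gains $\delta^4$ in likelihood. It can also spread all $k$ components along the first group, preserving $2k-3$ moments and lowering $\Omega$. This gains $\lambda h$ and costs $h^{4k-4}$.

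The second use wins when $\lambda\gg h^{4k-5}$ and $\delta^4\ll h^{4k-4}$. Since values $\lambda\ll\lambda_n$ fill the support with noise, a signal of size $\delta^4\approx\lambda_n^{(4k-4)/(4k-5)}=\rho_n$ can be lost.

## 3. The rate of the Lasso-MLE estimator

**Theorem 3.1.** *There exist $A_0,\kappa_0,d_0$, depending only on $k,a,B$, such that the following holds for fixed $A\ge A_0$ and $\kappa\ge\kappa_0$.*

*(i) For every $d$ there is $C=C(k,a,B,d,A,\kappa)$ such that, for $G_0\in\mathcal T_d$, with high probability,*
$$\mathcal O(\mathcal J^L)\le C\rho_n\qquad\text{and}\qquad KL(\hat G)\le C\rho_n .$$

*(ii) For every positive sequence $\omega_n\to0$ there is a sequence of true parameters in $\mathcal T_{d_0}$ for which, with probability tending to one and whatever the grids,*
$$\mathcal O(\mathcal J^{\rm path})\ge\omega_n\rho_n\qquad\text{and}\qquad KL(\hat G)\ge\omega_n\rho_n .$$

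As $\omega_n$ is arbitrary, (ii) and Markov's inequality give $\liminf_n\rho_n^{-1}\sup_{\mathcal T_{d_0}}E\,KL(\hat G)>0$.

Two complements place this rate. The first shows that refitting improves the exponent. Write
$$\xi(G)^2=(|J(G)|+1)\lambda_n^2,\qquad \rho_n'=(\log p/n)^{\frac{2k-1}{4k-3}}.$$

**Proposition 3.2.** *In the setting of Theorem 3.1(i), with high probability, every $(k,A\lambda_n)$-Lasso solution satisfies $KL(G)\le C\rho'_n$ and $\xi(G)^2\le C\lambda_n^{3/2}$. Conversely, for every $\omega_n\to0$ there are true parameters in $\mathcal T_k$ for which, with probability tending to one, every Lasso solution satisfies $KL(G)+\xi(G)^2\ge\omega_n\rho'_n$.*

The second shows that the loss comes from the Lasso step, and can be avoided with a collection of essentially the same size.

**Proposition 3.3.** *In the setting of Theorem 3.1(i), there is an explicit data-dependent set $J^+$ such that the procedure run on $\mathcal J^L\cup\{J^+\}$ satisfies $KL(\hat G)\le C\log p/n$ with high probability. On the same event, $J^+$ is computed in $O(np)$ operations.*

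**Remark 3.4.** The results concern a scalar response, a known variance, proportions bounded below and global minimizers. The set $J^+$ uses the known law of $X$. We make no claim about the exponents in other settings.

## 4. Tools for proof

### 4.1. General facts on the Lasso solutions

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb P_X\otimes\varphi(y)dy)$. With $H_l$ the Hermite polynomials, put
$$F(z,y)=e^{zy-z^2/2}=\sum_{l\ge0}\frac{z^l}{l!}H_l(y),\qquad f_\beta=F(\beta^tx,y),\qquad \dot f_\beta=\partial_zF(\beta^tx,y).$$
Then $f_G:=\int f_\beta\,dG=s_G/\varphi$. We write $\mathcal E(y)$ for any function of the form $Ce^{C|y|}$. Such a function bounds $f_G$, $1/f_G$, and the $z$-derivatives of $F$ of bounded order on $|z|\le B$. Define
$$\Delta(G,G')^2=\|f_G-f_{G'}\|^2=\sum_{l\ge1}\Delta_l(G,G')^2,\qquad \Delta_l(G,G')^2=\frac1{l!}E\Big[\int(\beta^tX)^l\,d(G-G')\Big]^2 .$$

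We measure how far the $i$th marginal of $G$ is from having fewer than $k'$ atoms by
$$\sigma_{k',i}(G)=\min\Big\{\int Q(\beta_i)^2dG:\ Q\text{ monic of degree }k'-1\Big\}.$$
The minimum is attained by a polynomial whose roots lie in the convex hull of the support of that marginal.

**Lemma 4.1.** *Let $G,G'\in\mathcal G_k$.*

*(a) For each multi-index $\alpha$ with $|\alpha|\le2k$, there are $\psi_\alpha,\dot\psi_\alpha$ of norm at most $C$ with $\langle f_\beta,\psi_\alpha\rangle=\langle\dot f_\beta,\dot\psi_\alpha\rangle=\beta^\alpha$. For $1\le l\le2k$,*
$$\sum_{|\alpha|=l}\Big(\int\beta^\alpha d(G-G')\Big)^2\le C\Delta_l(G,G')^2.$$

*(b) If the derivatives of $g$ of order less than $2k$ have Euclidean operator norm at most $L$ on $\{\|\beta\|_1\le B\}$, then $|\int g\,d(G-G')|\le CL\,\Delta(G,G')$.*

*(c) Let $g$ be a linear combination of at most $2k$ functions $f_\beta$, or of at most $2k$ functions $\dot f_\beta$, with $\|\beta\|_1\le B$. Then $\|ge^{t|y|}\|\asymp\|g\|$ for each fixed real $t$.*

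*(d) Let $1\le m\le2k$. If two probability measures on $[-B,B]$ have at most $m+1$ atoms in total, and their first $m$ moments differ by at most $\epsilon$, then their Wasserstein distance $W_1$ is at most $C\epsilon^{1/m}$.*

*(e) We have $|\sigma_{k',i}(G)-\sigma_{k',i}(G')|\le C\Delta(G,G')$. If $G\in\mathcal G_{k'}$, then for all $i,j$,*
$$\sigma_{k',i}(G)\int\beta_j^2\,dG\le C\max_{0\le l<k'}\Big(\int\beta_j\beta_i^l\,dG\Big)^2 .$$

Taylor's formula for the logarithm gives, for some $\tilde f$ between $f_G$ and $f_{G'}$,
$$KL(G)-KL(G')+\Big\langle f_{G_0}-f_{G'},\frac{f_G-f_{G'}}{f_{G'}}\Big\rangle=\Big\langle\frac{f_{G_0}}{2\tilde f^2},(f_G-f_{G'})^2\Big\rangle\asymp\Delta(G,G')^2, \tag{1}$$
where the last relation uses (c). In particular $KL(G)\asymp\Delta(G,G_0)^2$. If all components of $G$ and $G_0$ have $\ell_1$-norm $o(1)$, then for $G'=G_0$ we have $f_{G_0}/\tilde f^2=1+o(1)\mathcal E(y)$, and so
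$$KL(G)=(\tfrac12+o(1))\,\Delta(G,G_0)^2. \tag{2}$$

We now control the centred process. Put
$$Z(G)=\gamma_n(G)-\gamma_n(G_0)-KL(G),\qquad z_j(G)=\max_r\big|\partial Z/\partial\beta^{(r)}_j\big|.$$

**Lemma 4.2.** *Let $I_0$ be a deterministic set of variables of fixed cardinality. With high probability, the following holds for all $G\in\mathcal G_k$, with constants independent of $|I_0|$.*

*(a) $|Z(G)|\le C\big(\Delta(G,G_0)\,\xi(G)+\xi(G)^2\big)$.*

*(b) The first and second partial derivatives of $Z$ in the coefficients $\beta_j^{(r)}$ are bounded by $C\lambda_n$.*

*(c) $\sum_{j\in I_0}z_j(G)^2\le C\lambda_n^2$.*

*(d) For each component of $G$ there is a vector $u$ with $\|u\|_1=1$ such that translating this component by $tu$ lowers $\gamma_n$ by at least $ct\lambda_n$, for $0\le t\le t_0$. Here $t_0\in(0,B/2]$ is a constant.*

From now on we work on this event. By (a) and (1),
$$|Z(G)|\le \tfrac12KL(G)+C_0\,\xi(G)^2. \tag{3}$$
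Take $\kappa_0=2C_0$. The definition of $\hat G$ and (3) give, for any collection $\mathcal J$ used in the last two steps,
$$KL(\hat G)+(|\hat J|+1)\lambda_n^2\le C_\kappa\,\mathcal O(\mathcal J). \tag{4}$$
This is the form taken in our setting by the oracle inequality of [5].

The next lemma is the main tool. It states what a variable must achieve to stay in a Lasso solution.

**Lemma 4.3.** *Suppose that $G_0$ is invariant under $\beta_I\mapsto-\beta_I$, and let $\bar G=G_0^{-I}$. Let $G$ be a $(k',\lambda)$-Lasso solution and $j\in I$. Put*
$$\mu_1=\int|\beta_j|\,dG,\quad \mu_2=\int\beta_j^2\,dG,\quad b=\max_r\|\beta^{(r)}\|_1,\quad b_I=\max_r\|\beta_I^{(r)}\|_1.$$
*Then, with $\bar\lambda=\max(\lambda,c_0\lambda_n)$ for a constant $c_0>0$,*
$$\bar\lambda\mu_1+c\,\sigma_{k',1}(G)\,\mu_2\le C\big[z_j(G)+b_I\Delta(G_0,\bar G)\big]\mu_1+C\big[\Delta_2(G,\bar G)+b\,\Delta(G,\bar G)+\lambda_n\big]\mu_2. \tag{5}$$

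*Proof.* Let $G'=G^{-\{j\}}$. Optimality gives $\gamma_n(G)\le\gamma_n(G')-\lambda\mu_1$.

There is a second competitor. Choose $r$ maximizing $|\beta^{(r)}_j|$, and translate component $r$ of $G'$ as in Lemma 4.2(d), with $t=\min(t_0,|\beta^{(r)}_j|)\ge c\mu_1$. The result lies in $\mathcal G_{k'}$ and has penalty at most $\Omega(G)$. The two comparisons give $\gamma_n(G)\le\gamma_n(G')-\bar\lambda\mu_1$.

Put $g=f_G-f_{G'}$. By (1) and Lemma 4.2(b),
$$\bar\lambda\mu_1+c\|g\|^2\le\langle f_{G_0}-f_{\bar G},\,g/f_{G'}\rangle+\langle f_{\bar G}-f_{G'},\,g/f_{G'}\rangle+Cz_j(G)\mu_1+C\lambda_n\mu_2 .$$

For the first product, write
$$\frac g{f_{G'}}=x_j\,\frac{\int\beta_j\dot f_{\beta^{-I}}\,dG}{f_{G^{-I}}}+O\big(b_I\mu_1\mathcal E(y)\big).$$
The main term is odd in $x_I$, whereas $f_{G_0}-f_{\bar G}$ is even. So this product is at most $Cb_I\mu_1\Delta(G_0,\bar G)$.

In the second product only $g$ depends on $x_j$. By Taylor's formula, the average of $g/f_{G'}$ over $x_j$ is $\frac{\mu_2}6\big(H_2(y)+O(b\,\mathcal E(y))\big)$. Since $\langle g,H_2\rangle=\mu_2/3$, the product is at most
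$$C\mu_2\big[\Delta_2(G,\bar G)+\mu_2+b\,\Delta(G,\bar G)+\|g\|\big].$$
Now $C\mu_2\|g\|\le\frac c2\|g\|^2+C\mu_2^2$, and $\mu_2\le C\Delta_2(G,\bar G)$ by Lemma 4.1(a). Finally $\sigma_{k',1}(G)\mu_2\le C\|g\|^2$ by Lemma 4.1(a),(e). ∎

We shall use that, when $\mu_1>0$, the ratio $\mu_2/\mu_1$ lies between $a\max_r|\beta^{(r)}_j|$ and $\max_r|\beta^{(r)}_j|$.

### 4.2. Proof of the upper bound

In this subsection constants may also depend on $d,A,\kappa$. Let $G$ be a $(k,\lambda)$-Lasso solution with $\lambda=A\lambda_n$. Put $J_0=J(G_0)$ and $\varepsilon=\Delta(G,G_0)$.

#### 4.2.1. Size of the support

Let $j\in J(G)\setminus J_0$, and apply (5) with $I=\{j\}$, so that $\bar G=G_0$. For $A_0$ large, Lemma 4.2(b) gives $\lambda\mu_1/2\le C(\varepsilon+\lambda)\mu_2$. Hence $\max_r|\beta_j^{(r)}|\ge c\lambda/(\varepsilon+\lambda)$. The sum of these maxima is at most $kB$, so
$$\xi(G)^2\le C(\lambda^2+\lambda\varepsilon).$$

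Let $W$ be the sum over $j\in J_0$ of the $W_1$ distances between the $j$th marginals of $G$ and $G_0$. Comparing $G$ with $G_0$ and using (3), we get
$$c\varepsilon^2+\lambda\int\|\beta_{J_0^c}\|_1\,dG\le\lambda W+C\lambda^2. \tag{6}$$
Lemma 4.1(a),(d) gives $W\le C\varepsilon^{1/(2k-1)}$. Therefore
$$\varepsilon^2\le C\rho_n',\qquad \xi(G)^2\le C\lambda_n^{3/2}=o(\rho_n). \tag{7}$$

By (6), $\int\|\beta_{J_0^c}\|_1dG\to0$. Moreover the polynomial $\prod_r\|\beta_{J_0}-\beta^{0,(r)}_{J_0}\|_2^2$, formed with the components of $G_0$, has $G$-integral at most $C\varepsilon$. So each component of $G$ is within $o(1)$ in $\ell_1$-norm of a component of $G_0$. The constraints $\|\beta^{(r)}\|_1\le B$ are thus inactive for large $n$.

By (4) and (7), it remains to find an element of $\mathcal S_{(k,J(G))}$ with loss at most $C\rho_n$. Let $M\ge1$ be a large constant, fixed in 4.2.3.

#### 4.2.2. First case: $\sigma_{k,i}(G_0)\le M\varepsilon$ for all $i\in J_0$

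Consider the $(k-1)$-point Gauss quadrature of the $i$th marginal of $G_0$, or the marginal itself if it has fewer than $k$ atoms. It has the same moments as the marginal up to order $2k-3$, and its moment of order $2k-2$ is smaller by $\sigma_{k,i}(G_0)$.

Compare it with the marginals of $G_0$ and of $G$, using Lemma 4.1(d) with $m=2k-2$. This gives $W\le C(M\varepsilon)^{1/(2k-2)}$. Then (6) yields $\varepsilon^2\le C_M\rho_n$, and $G$ itself is suitable.

#### 4.2.3. Second case: $\sigma:=\sigma_{k,i}(G_0)>M\varepsilon$ for some $i\in J_0$

Here the Lasso may be less accurate, and we show that its support is good nevertheless. The constants below do not depend on $M$.

Let $I=J_0\setminus J(G)$, which we may assume nonempty. Put
$$\bar G=G_0^{-I}\in\mathcal S_{(k,J(G))},\qquad \tau^2=\max_{j\in I}\int\beta_j^2\,dG_0,\qquad v_j=\int\beta_j\dot f_{\beta^{-I}}\,dG_0 .$$
By Lemma 4.1(a), $\tau^2\le C\varepsilon$. If $i$ were in $I$, we would have $\sigma\le\int\beta_i^{2k-2}dG_0\le C\varepsilon$. So $i\notin I$ for $M$ large.

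Taylor's formula gives
$$f_{G_0}=f_{\bar G}+\sum_{j\in I}x_jv_j+R_2+O(\tau^3\mathcal E(y)), \tag{8}$$
where $R_2$ is even in $x_I$ and $|R_2|\le\tau^2\mathcal E(y)$. Fix $j\in I$ maximizing $\|v_j\|$, and write $v=v_j$.

As $f_G$ does not depend on $x_I$, averaging $x_j(f_{G_0}-f_G)$ over $x_I$ shows that $\|v\|\le C\varepsilon$. For $j'\in I$ we have $\int\beta_{j'}\beta_i^l\,dG_0=\langle v_{j'},\dot\psi_{le_i}\rangle$, so Lemma 4.1(e) bounds $\sigma\tau^2$. Together with (8), this gives
$$\|v\|\le C\varepsilon\le C\sigma/M,\qquad \sigma\tau^2\le C\|v\|^2,\qquad \Delta(\bar G,G_0)\le C(\|v\|+\tau^2)\le C\|v\|. \tag{9}$$

Define $P(\beta)=\langle v,\dot f_\beta/f_G\rangle$. By (8), the derivative of $KL$ at $G$ with respect to $\beta_j^{(r)}$ is
$$-\pi_r\langle f_{G_0},x_j\dot f_{\beta^{(r)}}/f_G\rangle=-\pi_r\big(P(\beta^{(r)})/3+O(\tau^3)\big).$$
The first-order conditions for $G$ and Lemma 4.2(b) then give
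$$\Big(\int P^2dG\Big)^{1/2}\le C(\lambda+\tau^3). \tag{10}$$

On the other hand, by Lemma 4.1(c) and the Cauchy-Schwarz inequality,
$$c\|v\|^2\le\langle v,v/f_G\rangle=\int\beta_jP(\beta^{-I})\,dG_0\le\tau\Big(\int P^2d\bar G\Big)^{1/2}.$$
With (9), this gives $\int P^2d\bar G\ge c\sigma\|v\|^2$.

The derivatives of $P$ of order less than $2k$ have operator norm at most $C\|v\|$, because $u^tX$ has bounded moments for $\|u\|_2=1$. Also $\Delta(G,\bar G)\le C\varepsilon$. So Lemma 4.1(b) gives, for $M$ large,
$$\int P^2dG\ge(c\sigma-C\varepsilon)\|v\|^2\ge \tfrac c2\sigma\|v\|^2 .$$

By (9), $\tau^3\le CM^{-2}\sqrt\sigma\|v\|$, and this term is absorbed in (10) for $M$ large. Thus $\|v\|^{3/2}\le C\sqrt\sigma\|v\|\le C\lambda$, and
$$KL(\bar G)\le C\|v\|^2\le C\lambda^{4/3}\le C\rho_n.$$
This proves Theorem 3.1(i). ∎

### 4.3. Proof of the lower bound

#### 4.3.1. Construction of the true parameter

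Let $\nu_l$ be the law of $\cos((2i-1)\pi/l)$, for $i$ uniform on $\{1,\dots,l\}$. It has $\lceil l/2\rceil$ atoms, of mass $2/l$ for even $l$ and of mass at least $1/l$ for odd $l$. The Chebyshev polynomials of degrees $1,\dots,l-1$ have integral zero under $\nu_l$. So its moments of order less than $l$ are those of the arcsine law. The supports of $\nu_l$ and $\nu_{l'}$ are disjoint if $l$ is even and $l'$ is odd.

**Lemma 4.4.** *Let $U=\{u_1<\dots<u_S\}\subset[-1,1]$ with $S\ge2$, and let $T\ge1$. There are weights $w_j>0$, with $w_1=1$ and $\sum_j w_j\le3$, and a quadratic polynomial $R$ such that*
$$\chi(t):=\sum_{j=1}^Sw_j|t-u_j|\ge R(t)\quad\text{on }[-T,T],$$
*with equality exactly on $U$.*

Apply the lemma with $T=1+7/a$ and with $U$ the union of the supports of $\nu_1,\nu_3,\dots,\nu_{2k-1}$. Put
$$m=2k-2,\qquad \omega=\max\Big(\omega_n^{1/5},\frac1{\log(1/\lambda_n)}\Big),\qquad h^{2m-1}=\omega\lambda_n,\qquad\delta^2=\omega h^m .$$
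Then $\delta^4\ge\omega^4\rho_n$ and $\lambda_n=o(h^m)$. Consider the line
$$\beta(t)=h\big(w_1(t-u_1),\dots,w_S(t-u_S),0,\dots,0\big),$$
and write $[\nu]$ for the image of $\nu$ under $t\mapsto\beta(t)$. For measures on $[-1,1]$, we have $\Omega([\nu])=h\int\chi\,d\nu\le6h$. If $\nu$ and $\nu'$ share their moments of order less than $l$, then
$$\Delta([\nu],[\nu'])^2=\Delta_l([\nu],[\nu'])^2+O(h^{2l+2})\le Ch^{2l}. \tag{11}$$

Let $\bar G=[\nu_m]$, which has $k-1$ components. Let $I=\{S+1,\dots,S+N\}$, where $N$ is a constant chosen below. Define $G_0$ by splitting one component $\beta$ of $\bar G$ into two of equal mass, at $\beta\pm\delta\mathbf 1_I$. For large $n$, $G_0\in\mathcal T_{S+N}$, and
$$\Delta(G_0,\bar G)=O(\delta^2)=o(h^m).$$
We use Lemma 4.2 with $I_0=I$.

**Proposition 4.5.** *For a suitable $N=N(k,a,B)$ and $n$ large, no Lasso solution with $\xi(G)^2\le\omega h^{2m}$ satisfies $I\subset J(G)$.*

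Let $G$ be a $(k',\lambda)$-Lasso solution with $\xi(G)^2\le\omega h^{2m}$. Put $\varepsilon=\Delta(G,\bar G)$ and $\sigma=\sigma_{k',1}(G)$, and let $b,b_I$ be as in Lemma 4.3. The proof uses a small constant $\eta\in(0,1)$, chosen before $N$. The constants $c,C$ depend on neither $\eta$ nor $N$. The terms $o(\cdot)$ and $O(\cdot)$ may depend on both, but are uniform in $G,k',\lambda$.

#### 4.3.2. Distance of the Lasso solutions to $\bar G$

We first choose a competitor. If $k'<k$, put $l=2k'-1$ and $\nu^*=\nu_l$.

If $k'=k$, put $l=m$. Let $\mathcal N$ be the set of probability measures on $U$ with at most $k$ atoms, each of mass at least $a$, which share their moments of order less than $m$ with $\nu_m$. This set is compact and contains $\nu_{2k-1}$. Let $\nu^*$ minimize $\Gamma(\nu)=\int t^m\,d(\nu-\nu_m)$ over $\mathcal N$.

In both cases $l\le m$ and $G^*=[\nu^*]\in\mathcal G_{k'}$. By (11), $\Delta(G^*,\bar G)\le Ch^l$. Since $\xi(G)$ and $\xi(G^*)$ are $o(h^m)$, Lemma 4.2(a) gives
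$$KL(G)+\lambda\Omega(G)\le KL(G^*)+\lambda\Omega(G^*)+o(\varepsilon^2+h^{2l}). \tag{12}$$
Hence $c\varepsilon^2+\lambda\Omega(G)\le C_1h^{2l}+6\lambda h$, for a constant $C_1\ge1$. We claim that
$$\varepsilon\le C(h^l+\lambda^{2/3}). \tag{13}$$

This is immediate unless $C_1h^{2l-1}<\lambda<h^3$. In that range, $l\ge3$, $\Omega(G)\le7h$ and $b\le7h/a$. Put
$$t(\beta)=u_1+\beta_1/h,\qquad \zeta(\beta)=\sum_{j\le S}\big|\beta_j-hw_j(t(\beta)-u_j)\big| .$$
Then $|t(\beta)|\le T$ on the support of $G$. Writing $\beta_{>S}$ for the coordinates beyond $S$,
$$\|\beta\|_1\ge h\chi(t(\beta))-\zeta(\beta)+\|\beta_{>S}\|_1 .$$

Each term of $\zeta$ is the modulus of an affine function which has bounded coefficients and vanishes on the support of $\bar G$. Lemma 4.1(a) thus gives $\int\zeta^2dG\le C\varepsilon$.

Next, $hR(t(\beta))$ is a quadratic polynomial in $\beta_1$ with coefficients at most $C/h$. As $l\ge3$ and $\nu^*$ is supported on $U$,
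$$\int hR(t(\beta))\,dG\ge h\int R\,d\nu_m-C\varepsilon/h=\Omega(G^*)-C\varepsilon/h .$$
So (12) becomes
$$KL(G)+\lambda\int\big[h(\chi-R)(t(\beta))+\|\beta_{>S}\|_1\big]dG\le KL(G^*)+C\lambda\Big(\frac\varepsilon h+\sqrt\varepsilon\Big)+o(\varepsilon^2+h^{2l}). \tag{14}$$
The integrand is nonnegative, so $\varepsilon\le C(h^l+\lambda/h+\lambda^{2/3})$. Since $\lambda<h^3$, this proves (13).

#### 4.3.3. For small $\lambda$, the components are separated

Suppose that $\lambda^{2/3}<\eta h^l$, so that $\varepsilon\le Ch^l$. We show that
$$\sigma\ge ch^m,\qquad\Delta_2(G,\bar G)+b\varepsilon\le(C\eta^{3/4}+o(1))\,\sigma. \tag{15}$$

If $k'<k$, then $\nu_m$ has at least $k'$ atoms, so $\sigma_{k',1}(\bar G)\ge ch^{2k'-2}$. As $\varepsilon\le Ch^{2k'-1}$, Lemma 4.1(e) gives $\sigma\ge ch^{2k'-2}$ and $\varepsilon=o(\sigma)$. This proves (15).

Let now $k'=k$. Lemma 4.2(d), applied at $G_0$, provides a competitor which shows that $\gamma_n(G)-\gamma_n(G_0)\le-c\lambda_n+B\lambda$. By (3), the left side is at least $-C_0\xi(G)^2=-o(\lambda_n)$. Hence
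$$\lambda\ge c\lambda_n. \tag{16}$$
Thus $h^{2m-1}=o(\lambda)$, while $\lambda<\eta^{3/2}h^{3m/2}$. This forces $m\ge4$, and (14) applies. Its right side is at most
$$KL(G^*)+(C\eta^{3/2}+o(1))h^{2m}=o(\lambda h). \tag{17}$$

Every component of $G$ therefore satisfies $(\chi-R)(t(\beta))=o(1)$ and $\|\beta_{>S}\|_1=o(h)$. It also satisfies $\zeta(\beta)\le C\sqrt\varepsilon=o(h)$.

Let $\nu$ be the law of $t(\beta)$ under $G$. Its moments of order less than $m$ are within $C\varepsilon/h^{m-1}=o(1)$ of those of $\nu_m$. By compactness, there is $\nu'\in\mathcal N$ with $W_1(\nu,\nu')=o(1)$.

Every monic polynomial of degree $m$ has integral $\Gamma(\nu')$ against $\nu'-\nu_m$, and likewise for $\nu^*$. Let $Q_0$ be the monic polynomial of degree $k-1$ vanishing on the support of $\nu_m$. This support does not meet $U$. Hence, for every monic $Q$ of degree $k-1$,
$$\int Q^2d\nu'\ge\Gamma(\nu')\ge\Gamma(\nu^*)=\int Q_0^2\,d\nu^*>0 .$$
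Now $\sigma=h^m\min_Q\int Q^2d\nu$, and only polynomials with roots in $[-T,T]$ matter. It follows that $\sigma\ge ch^m$.

Moreover, uniformly in $x$,
$$\int(\beta^tx)^m\,d(G-\bar G)=h^m\Big(\Gamma(\nu')\Big(\sum_{j\le S}w_jx_j\Big)^m+o(1)\Big).$$
The same identity holds for $G^*$, with $\Gamma(\nu^*)$ in place of $\Gamma(\nu')$. With (11), we obtain
$$\Delta_m(G,\bar G)^2\ge\Delta(G^*,\bar G)^2-o(h^{2m}).$$
On the other hand, (2), (14) and (17) give
$$\varepsilon^2\le\Delta(G^*,\bar G)^2+(C\eta^{3/2}+o(1))h^{2m}.$$
As $m\neq2$, subtraction yields $\Delta_2(G,\bar G)^2\le(C\eta^{3/2}+o(1))h^{2m}$. Finally $b\varepsilon=o(h^m)$, and (15) follows.

#### 4.3.4. Proof of Proposition 4.5

Suppose that $I\subset J(G)$. Call $j\in I$ *quiet* if the coefficient $Cz_j(G)$ in (5) is at most $\bar\lambda/4$. By Lemma 4.2(c), at least $N-C$ variables are quiet.

*Case $\lambda^{2/3}<\eta h^l$.* By (15) and $\lambda_n=o(h^m)$, we can fix $\eta$ so small that the last term of (5) is absorbed on the left. Since $\Delta(G_0,\bar G)=o(\sigma)$, we obtain for all $j\in I$
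$$\bar\lambda+c\,\sigma\max_r|\beta_j^{(r)}|\le Cz_j(G)+o(\sigma b_I).$$
For the variable of $I$ with the largest coefficient, the maximum is at least $b_I/N$. This gives $\sigma b_I=O(\lambda_n)$. For a quiet variable we then get $\bar\lambda\le\bar\lambda/4+o(\lambda_n)$, which is impossible.

*Case $\lambda^{2/3}\ge\eta h^l$.* By (13), $\varepsilon+h^m+\lambda_n\le C\lambda^{2/3}/\eta$. By Lemma 4.1(a), $b_I=O(\sqrt\varepsilon)$, so $b_I\Delta(G_0,\bar G)=o(\lambda)$.

For a quiet variable, (5) gives $\lambda\mu_1/2\le C\lambda^{2/3}\mu_2/\eta$. Hence $\max_r|\beta_j^{(r)}|\ge c\eta\lambda^{1/3}$ and $\int\beta_j^2dG\ge c\eta^2\lambda^{2/3}$. Lemma 4.1(a) now gives
$$(N-C)\,c\,\eta^4\lambda^{4/3}\le\sum_{j\in I}\Big(\int\beta_j^2\,dG\Big)^2\le C\varepsilon^2\le C\eta^{-2}\lambda^{4/3}.$$
This is impossible for $N$ large. ∎

#### 4.3.5. Proof of Theorem 3.1(ii)

Take $d_0=S+N$. If $I\not\subset J$, Lemma 4.1(a) applied to a second moment gives $KL\ge c\delta^4$ on $\mathcal S_{(k,J)}$. If $I\subset J\in\mathcal J^{\rm path}$, Proposition 4.5 gives $(|J|+1)\lambda_n^2>\omega h^{2m}\ge\delta^4$. Hence
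$$\mathcal O(\mathcal J^{\rm path})\ge c\delta^4\ge\omega_n\rho_n.$$

By (7), a $(k,A\lambda_n)$-Lasso solution has $\Delta(G,G_0)=O(\lambda_n^{1/2})$. Under $G_0$, each coordinate $j\le S$ has a moment much larger than $\lambda_n^{1/2}$:

- for $k\ge3$, its second moment is of order $h^2\ge(\omega\lambda_n)^{2/7}$;
- for $k=2$, its first moment is of order $h=(\omega\lambda_n)^{1/3}$.

So $J(G)\supset\{1,\dots,S\}$, and $\mathcal O(\mathcal J^L)\le KL(\bar G)+O(\lambda_n^{3/2})=O(\delta^4)$. By (4),
$$(|\hat J|+1)\lambda_n^2=O(\delta^4)=o(\omega h^{2m}).$$
Proposition 4.5 then gives $I\not\subset\hat J$, and $KL(\hat G)\ge c\delta^4\ge\omega_n\rho_n$. ∎

## 5. Appendix: technical results

### 5.1. Proof of Lemma 4.1

Parts (a) to (d) are variants of arguments in [7, 19].

(a) Let $L_\alpha(x)$ be the orthonormal products of Legendre polynomials, and let $l=|\alpha|$. The only monomial of degree $l$ which is not orthogonal to $L_\alpha$ is $x^\alpha$. Hence
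$$\langle f_\beta,H_lL_\alpha\rangle=E[(\beta^tX)^lL_\alpha(X)]=c_\alpha\beta^\alpha,\qquad\langle\dot f_\beta,H_{l+1}L_\alpha\rangle=(l+1)c_\alpha\beta^\alpha .$$
For $l\le2k$, the numbers $c_\alpha>0$ range over a finite set independent of $p$. Normalizing defines $\psi_\alpha$ and $\dot\psi_\alpha$. Bessel's inequality gives the bound.

(b) Let $z_0,\dots,z_{2k-1}$ lie in a convex set on which $g$ is smooth. Kergin's polynomial [10, 17] is
$$\sum_{l=0}^{2k-1}\int_{\Sigma_l}D^lg\Big(\sum_{i=0}^l\theta_iz_i\Big)[z-z_0,\dots,z-z_{l-1}]\,d\theta,$$
where $\Sigma_l$ is the simplex of volume $1/l!$. It agrees with $g$ at every $z_i$.

Restrict it to the span of the $z_i$, which has dimension at most $2k$. If $\|z_i\|_2\le B$, its coefficient tensors then have Frobenius norm at most $CL$. So every signed measure $\mu$ on these points satisfies
$$\Big|\int g\,d\mu\Big|\le CL\max_{0\le l<2k}\Big\|\int z^{\otimes l}d\mu\Big\|_F. \tag{18}$$
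Combining this with (a) proves (b).

(c) Write $g=\sum_rc_rf_{\beta^{(r)}}$, or the same with $\dot f$. For fixed $x$, apply (18) in dimension one to $F(\cdot,y)$ or $\partial_zF(\cdot,y)$. With the Hermite expansion, this gives
$$|g(x,y)|\le\mathcal E(y)\max_{0\le l<2k}\Big|\sum_rc_r(x^t\beta^{(r)})^l\Big|\le\mathcal E(y)\Big(\int g(x,y')^2\varphi(y')\,dy'\Big)^{1/2}. \tag{19}$$
Integration gives the upper bound. The lower bound follows from $\|g\|^2\le\|ge^{t|y|}\|\,\|ge^{-t|y|}\|$.

(d) Consider a gap of length $\ell$ between consecutive atoms of the two measures. Interpolate, at all the atoms, the indicator of the half-line to the left of the gap. In the table of divided differences, an entry of positive order vanishes unless its nodes straddle the gap, and its denominator is then at least $\ell$. So the interpolating polynomial has coefficients at most $C\ell^{-m}$.

On the gap, the distribution functions therefore differ by at most $\min(1,C\epsilon\ell^{-m})\le C\epsilon^{1/m}/\ell$. Multiply by $\ell$ and sum over the gaps.

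(e) The first claim follows from (a), since minimizing polynomials can be taken with bounded coefficients. For the second, we may assume that $G$ has $k'$ components with distinct $i$th coordinates. With $Q_r(t)=\prod_{r'\ne r}(t-\beta_i^{(r')})$,
$$\Big(\int\beta_jQ_r(\beta_i)\,dG\Big)^2=\pi_r(\beta_j^{(r)})^2\int Q_r(\beta_i)^2\,dG\ge\pi_r(\beta_j^{(r)})^2\,\sigma_{k',i}(G).$$
Sum over $r$. ∎

### 5.2. Proof of Lemma 4.2

(a) The function $V=\log(f_G/f_{G_0})$ satisfies $|V|\le C(1+|y|)$ and $|V|\le\mathcal E(y)|f_G-f_{G_0}|$. By Lemma 4.1(c), $E|V|^l\le l!\,C^l\Delta(G,G_0)^2$ for $l\ge2$. Bernstein's inequality gives, with probability at least $1-2e^{-u}$,
$$|Z(G)|\le C\big(\Delta(G,G_0)\sqrt{u/n}+u/n\big).$$
The parameters of $\mathcal S_{(k,J)}$ have a $1/n$-net in $\ell_1$-norm with at most $(Cn)^{k(|J|+1)}$ points. Take $u=C(|J|+1)\log p$, and a union bound over the nets and over $J$. Passing to a net point changes $\Delta$ by at most $C/n$, and $Z$ by at most $Cn^{-1}(1+n^{-1}\sum_i|Y_i|)$. This proves (a).

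(b), (c) Let $V(X)$ be a fixed function with $EV^2\le1$. Let $\Phi(z,\pi,y)$ be bounded by $\mathcal E(y)$, and $\mathcal E(y)$-Lipschitz in $(z,\pi)$, where $z$ has $k+2$ bounded coordinates. With $\mathbb P_n$ the empirical measure, put
$$\Xi=\sup\big|(\mathbb P_n-\mathbb P)\big[V(X)\,\Phi(b_1^tX,\dots,b_{k+2}^tX,\pi,Y)\big]\big| ,$$
where the supremum is over $\pi$ and over $\|b_r\|_1\le B\vee1$.

We use Maurer's contraction inequality [14]. If $|g_i(\theta)-g_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|_2$ for all $i,\theta,\theta'$, then, for independent signs,
$$E\sup_\theta\sum_i\epsilon_ig_i(\theta)\le\sqrt2\,E\sup_\theta\sum_{i,r}\epsilon_{ir}\phi_i(\theta)_r .$$
Together with symmetrization and Hoeffding's bound, it gives, with $X_{i0}=1$,
$$E\,\Xi\le\frac Cn\,E\max_{0\le j\le p}\Big|\sum_i\epsilon_iV(X_i)\mathcal E(Y_i)X_{ij}\Big|\le C\lambda_n .$$
The Efron-Stein inequality gives $\operatorname{Var}\Xi\le C/n$. So $\Xi\le C\lambda_n$ outside an event of probability $O(1/\log p)$.

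The derivatives in (b) have this form with $V=1$, the factors $X_j$ and $X_{j'}$ being the two extra linear forms. For (c), take $V=v^tX_{I_0}$, with $v$ in a fixed finite $1/2$-net of the Euclidean unit sphere of $\mathbb R^{I_0}$.

(d) We use a net argument familiar from random polytopes [13]. Fix $z\in\mathbb R^n$ with $\|z\|_\infty\le\log n$ and $\|z\|_2^2\ge cn$. Put
$$\theta=\frac{\sqrt{(\log p)/2}}{\|z\|_2},\qquad V_j=\exp\Big(\theta\sum_iX_{ij}z_i\Big).$$
For large $n$, $\theta\|z\|_\infty\le1$. We have $\sinh u/u\ge e^{u^2/7}$ for $|u|\le1$, and $\sinh u/u\le e^{u^2/6}$ for all $u$. So $EV_j\ge p^{1/14}$ and $EV_j^2\le p^{1/3}$. By the Paley-Zygmund inequality,
$$\mathbb P\Big(\sum_iX_{ij}z_i\ge cn\lambda_n\Big)\ge\tfrac14p^{-1/4}.$$
The columns are independent and $p\ge n^2$. So at least $\lceil\sqrt n\rceil$ of them satisfy this inequality, outside an event of probability $e^{-cn^{3/2}}$. Take a union bound over the at most $e^{Cn\log n}$ such vectors in $(n^{-1}\mathbb Z)^n$. Rounding changes each sum by at most $1$, so the conclusion holds for all $z$ at once.

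Now let $z_i$ be the derivative of $\log s_G(Y_i|X_i)$ with respect to the mean of component $r$. Then $|z_i|\le|Y_i|+B$, and $|z_i|\ge c$ whenever $B+1\le|Y_i|\le B+2$. With high probability, $z$ thus meets the two conditions for all $G$ and $r$.

Let $u$ be the average of $\lceil\sqrt n\rceil$ of the corresponding basis vectors. Hoeffding's inequality for the entries of the Gram matrix gives
$$n^{-1}\sum_i(u^tX_i)^2\le\|u\|_2^2/3+C\lambda_n\le C\lambda_n.$$
The second derivative of $\log s_G$ in one component mean is at least $-1$. So the translation by $tu$ changes $\gamma_n$ by at most $-ct\lambda_n+Ct^2\lambda_n$. ∎

### 5.3. Proof of Lemma 4.4

Take $w_1=w_S=1$ and $w_j=\theta(u_{j+1}-u_{j-1})/2$ for $1<j<S$, with $0<\theta\le1/2$. Let $\ell$ be the piecewise linear interpolant of $t^2$ at the points of $U$.

The functions $\chi$ and $\theta\ell$ have the same slope jumps inside $(u_1,u_S)$. So $\chi-\theta\ell$ agrees on $[u_1,u_S]$ with an affine function $R_0$, whose slope is $O(\theta)$. Put $R=\theta t^2+R_0$.

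On $[u_1,u_S]$, $\chi-R=\theta(\ell-t^2)$ is nonnegative and vanishes exactly on $U$. Outside this interval $\chi$ grows with slope at least $2$, whereas $|R'|<2$ on $[-T,T]$ for $\theta$ small. ∎

### 5.4. Proof of Proposition 3.2

The upper bound is (7). For the lower bound, construct the line of 4.3.1 with $U$ the support of $\nu_{2k}$ and with $h^{4k-3}=\omega\lambda_n$. Take $G_0=[\nu_{2k-1}]$ and $G^*=[\nu_{2k}]$. Then
$$KL(G^*)\le Ch^{4k-2},\qquad\Omega(G_0)-\Omega(G^*)=h\int(\chi-R)\,d\nu_{2k-1}\ge ch .$$
As $h^{4k-2}\ge\omega^2\rho_n'$, it suffices to show that every $(k',\lambda)$-Lasso solution with $\xi(G)^2\le h^{4k-2}$ has $\Delta(G,G_0)\ge ch^{2k-1}$.

If $k'<k$, then $\sigma_{k,1}(G)=0$ and $\sigma_{k,1}(G_0)\ge ch^{2k-2}$. Lemma 4.1(e) concludes.

If $k'=k$, then (16) holds by the same argument as before. Comparing $G$ with $G^*$ and using (3),
$$\Omega(G)\le\Omega(G^*)+Ch^{4k-2}/\lambda=\Omega(G^*)+o(h).$$
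With $W$ as in 4.2.1, it follows that $ch\le\Omega(G_0)-\Omega(G)\le W\le C\Delta(G,G_0)^{1/(2k-1)}$. ∎

### 5.5. Proof of Proposition 3.3

We adapt the diagonal thresholding of [9] and its two-stage extension [3]. Put
$$m_\alpha=\int\beta^\alpha dG_0=E\psi_\alpha(X,Y),\qquad \hat m_\alpha=\frac1n\sum_i\psi_\alpha(X_i,Y_i).$$
There are at most $p^{2k}$ indices with $|\alpha|<2k$, and $|\psi_\alpha|\le\mathcal E(y)$. As in 5.2, symmetrization, Hoeffding's bound and the Efron-Stein inequality give $\max_\alpha|\hat m_\alpha-m_\alpha|\le A\lambda_n$ with high probability, for $A_0$ large. Define
$$J_1=\{j:|\hat m_{2e_j}|>A\lambda_n\},$$
$$J^+=J_1\cup\{j:|\hat m_{\alpha+e_j}|>A\lambda_n\text{ for some }\alpha\text{ supported in }J_1\text{ with }|\alpha|\le2k-2\}.$$
Then $J^+\subset J(G_0)$, and only $O(p)$ empirical means are computed.

Let $I=J(G_0)\setminus J^+$. Consider a monomial of degree less than $2k$ with a factor $\beta_j$, $j\in I$. If all its other factors are indexed in $J_1$, its moment is at most $2A\lambda_n$ in modulus. Otherwise it has two factors indexed outside $J_1$, and the Cauchy-Schwarz inequality bounds its moment by $CA\lambda_n$.

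So the moments of $G_0$ and $G_0^{-I}$ of order less than $2k$ differ by $O(\lambda_n)$, and only a bounded number of them are nonzero. The first inequality in (19) gives $KL(G_0^{-I})=O(\lambda_n^2)$. We conclude by (4). ∎
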